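# Learning-Rate-Free Stochastic Optimization over Riemannian Manifolds of Unknown Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-rate-free Riemannian methods do not need the distance $d_0$ to a minimizer, but their step sizes still contain a global lower bound on the sectional curvature. Given that bound, their guarantees exceed the tuned rate by a product of three logarithms. Without it, the curvature factor $\sqrt\zeta$ becomes $\zeta$. We show that on Hadamard manifolds, not knowing the curvature costs only an absolute constant. Our method receives no curvature information, and after $T$ stochastic subgradient queries its optimality gap is, with probability at least $1-\delta$,
$$O\Big(L_\star d_0\sqrt{\big(\zeta+\log\log(d_0/\epsilon)+\log(1/\delta)\big)/T}\Big).$$
Here $\epsilon$ is a rough underestimate of $d_0$. The curvature factor $\zeta$ and the gradient bound $L_\star$ are measured only within distance $3d_0$ of the starting point. The curvature need not be globally bounded below, and the noise needs only a second moment. A second method attains the same form of bound on every complete manifold with a known curvature lower bound. Known lower bounds account for each of the three terms.

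## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathcal M} f(x),$$
in which $\mathcal M$ is a Riemannian manifold and the geodesically convex objective $f$ is observed through noisy subgradients. Examples include intrinsic means and medians and robust covariance estimation.

Riemannian stochastic gradient descent (RSGD; Bonnabel, 2013) solves this problem at the rate $Ld_0\sqrt{\zeta_\kappa(d_0)/T}$ (Zhang & Sra, 2016). Here $L$ bounds the gradients, $d_0$ is the initial distance to a minimizer, $\kappa\le0$ bounds the curvature from below, and $\zeta_\kappa(d_0)\asymp1+\sqrt{|\kappa|}\,d_0$. The step size that gives this rate depends on both $d_0$ and $\kappa$.

Dodd, Sharrock & Nemeth (2024) removed the dependence on $d_0$. From an initial estimate $\epsilon\le3d_0$, their algorithm T-RDoWG reaches, with probability at least $1-2\delta$, a gap of
$$O\bigg(L_\star d_0\sqrt{\frac{\zeta_\kappa(d_0)}{T}}\cdot\log_+\!\Big(\frac{Td_0L_\star}{f(x_0)-f(x_\star)}\Big)\log_+\!\Big(\frac{d_0}{\epsilon}\Big)\log\Big(\frac{\log_+T}{\delta}\Big)\bigg),\tag{1}$$
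where $\log_+=1+\log$ and $L_\star$ bounds the gradients within distance $3d_0$ of $x_0$. The user must still supply $\kappa$. Their variants that omit $\kappa$ lose a further factor $\sqrt{\zeta_\kappa}$. This matters because a global curvature bound may not exist, may be hard to compute, or may be far more pessimistic than the curvature that the problem involves.

**Contributions.** We give an algorithm for Hadamard manifolds that adapts to the distance and to the curvature at once (Theorem 3.5). It improves on (1) in four ways.

1. No curvature bound is supplied, yet the factor $\sqrt\zeta$ is retained.
2. Only the curvature within distance $3d_0$ of $x_0$ enters.
3. The product of logarithms is replaced by the terms $\log\log(d_0/\epsilon)+\log(1/\delta)$, which are added to $\zeta$ under the square root.
4. Almost surely bounded gradients are replaced by a second-moment condition.

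Dodd et al. also allow positive curvature. In that generality, with $\kappa$ given, we obtain the third and fourth improvements (Theorem 3.7).

## 2. Preliminaries

### 2.1. Riemannian Geometry

**Manifolds and balls.** Throughout, $\mathcal M$ is a complete, connected, finite-dimensional Riemannian manifold with distance $d$ and closed balls $B(x,r)$. We write $\exp_x^{-1}(y)$ for the initial velocity of a minimizing geodesic $[0,1]\to\mathcal M$ from $x$ to $y$, chosen measurably if there are several.

**Hadamard manifolds.** We call $\mathcal M$ *Hadamard* if it is simply connected with nonpositive sectional curvature. Balls and the functions $d(x,\cdot)$ are then convex. The nearest-point projection $\Pi_{B(z,r)}$ moves points radially towards $z$ and is nonexpansive (Bridson & Haefliger, 1999, Chapter II.2).

**Trigonometric bound.** For $\kappa\le0$, put $k=\sqrt{|\kappa|}$ and $\zeta_\kappa(r)=kr/\tanh(kr)$, with value $1$ when $kr=0$. Then $\max\{1,kr\}\le\zeta_\kappa(r)\le1+kr$.

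**Lemma 2.1** (Zhang & Sra, 2016). *Let $x,p\in\mathcal M$ and $v\in\mathcal T_x\mathcal M$. Suppose the sectional curvature is at least $\kappa$ everywhere, or that $\mathcal M$ is Hadamard and the curvature is at least $\kappa$ on $B(x,\max\{\|v\|,d(x,p)\})$. Then*
$$d(\exp_xv,p)^2\le d(x,p)^2-2\langle v,\exp_x^{-1}(p)\rangle+\big(1+k\,d(x,p)\big)\|v\|^2 .$$

*Proof.* In the model space of constant curvature $\kappa$, this follows from Lemma 5 of Zhang & Sra. It remains to see that $d(\exp_xv,p)$ is at most the corresponding model distance. In the first case this is Toponogov's hinge theorem. In the second, Rauch's theorem shows that $\exp_x$, viewed as a map from the convex model ball of the stated radius, does not increase lengths. Both theorems are in Cheeger & Ebin (1975). ∎

### 2.2. Function Classes

**Geodesic convexity.** A function is geodesically convex if it is convex along every geodesic. Its subdifferential $\partial f(x)$ consists of the vectors $g$ with $f(\exp_xv)\ge f(x)+\langle g,v\rangle$ for all $v$.

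**Averages.** The *average* of points $y_0,\dots,y_{n-1}$ with weights $w_t>0$ is formed by starting at $y_0$ and moving, for $t=1,\dots,n-1$, a fraction $w_t/\sum_{s\le t}w_s$ of the way to $y_t$. By induction, a geodesically convex $f$ is at most $\sum_tw_tf(y_t)/\sum_tw_t$ at the average.

**Slopes.** For a geodesically convex $F$, define
$$S_F(z,r)=\frac1r\Big(F(z)-\min_{B(z,r)}F\Big).$$
Convexity along the geodesics issuing from $z$ shows that $S_F(z,r)$ is nonincreasing in $r$.

## 3. Algorithms and Theory

We work under two conditions.

**Assumption 3.1** (Geodesic convexity). The function $f:\mathcal M\to\mathbb R$ is geodesically convex and has a minimizer $x_\star$.

**Assumption 3.2** (Locally bounded second moments). Conditionally on the past, a query at $x$ returns $\mathcal G(x)\in\mathcal T_x\mathcal M$ with $\mathbb E\,\mathcal G(x)\in\partial f(x)$ and $\mathbb E\|\mathcal G(x)\|^2\le\ell(x)^2$. The function $\ell:\mathcal M\to(0,\infty)$ is continuous and can be evaluated.

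T-RDoWG also evaluates $\ell$, and it requires $\|\mathcal G(x)\|\le\ell(x)$ almost surely. Like T-RDoWG, our methods take a starting point $x_0$, an estimate $\epsilon>0$, a budget $T\ge1$ and a failure probability $\delta\in(0,1)$. They do not use function values. The following quantities occur only in the analysis:
$$d_0=d(x_0,x_\star),\qquad D=\max\{d_0,\epsilon/3\},\qquad B_\star=B(x_0,3D),\qquad L_\star=\max_{B_\star}\ell,$$
$$H_\kappa=\zeta_\kappa(D)+\log_+\log_+(3D/\epsilon)+\log(1/\delta).$$
We write $\operatorname{clip}_b(g)=g\min\{1,b/\|g\|\}$. All constants hidden in $O(\cdot)$ are absolute.

### 3.1. Radius Search

Both algorithms look for a useful length scale by calling *probes*. A probe has a radius $r$ and a weight $u\ge1$, and answers yes or no. Its cost is proportional to $u$. The weight sets its failure probability, and it also limits the curvature that the probe can tolerate, through the condition $kr\le u$. The search uses light probes while its grid is coarse and heavy probes once the grid is fine.

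**Algorithm 1: Search$(m)$, for $m\ge1$.** Set $c=0$ and $w=1$. Perform the following round until the weights of the rounds sum to at least $20m$.

1. Give the round the weight $u=1+m/w$. At each of the seven *levels* $s=c+iw$, $i=-3,\dots,3$, call a probe of radius $\epsilon2^s$ and weight $u$.
2. Let $s^+$ be the highest of these levels to answer yes. If $s^+$ exists and $s^+<c+3w$, *zoom in*: set $(c,w)\leftarrow(s^++w,\max\{w/2,1\})$. Otherwise *zoom out*: set $w\leftarrow2w$.

Let $\hat s$ be the least integer $s\ge0$ for which the rounds containing a yes at a level above $s$ have total weight less than $m$. Return $R=\epsilon2^{\hat s+2}$.

**Lemma 3.3.** *The weights of the probes sum to at most $154m$. Suppose that each probe of weight $u$ has an associated event, called a fault, which is determined when the probe ends and has conditional probability at most $4e^{-10u}$. Then, with probability at least $1-e^{-m}$, both of the following hold.*

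*(a) Either $R=4\epsilon$, or some faultless probe with $r\ge R/4$ answered yes.*

*(b) If $m\ge\log_2\log_2(R/\epsilon)$, some faultless probe with $r\le R$ and $r/u\le R/m$ answered no.*

*Proof.* See Appendix B.1. ∎

The answers are not assumed to be monotone in $r$.

### 3.2. Budget Schedule

Each algorithm maintains a point $z$, initially $x_0$, and is specified by a subroutine Attempt$(N,m)$. The parameter $N$ sets the target relative accuracy $\sqrt{N/T}$, and $m$ is a guess for $H_\kappa$.

**Algorithm 2: Schedule.** For $N=T,T/4,T/16,\dots$, while $N\ge1$, run the following *stage*.

1. Set $m=\log(8/\delta)+\sqrt N$.
2. If $m>N$, halt. Otherwise run Attempt$(N,m)$.
3. If the attempt *closes* the stage, move to the next stage. Otherwise double $m$ and return to step 2.

The output is the value of $z$ on termination or just before query $T+1$, whichever comes first. In the analysis we let the schedule continue past that query.

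**Lemma 3.4.** *(a) If each attempt has a failure event of conditional probability at most $2e^{-m}$, then with probability at least $1-\delta$ no attempt fails.*

*(b) For every $C_0\ge1$ there is $C_1\ge1$ with the following property. Let $H\ge1+\log(1/\delta)$, and call a stage early if $N\ge C_1H$. Suppose that each attempt makes at most $C_0T\sqrt{m/N}$ queries, and that each attempt with $m\ge C_0H$ in an early stage closes it. Then all early stages are closed within $T$ queries.*

*Proof.* See Appendix B.2. ∎

### 3.3. Penalized Riemannian Search

Let $\mathcal M$ be Hadamard. Our main algorithm, *Penalized Riemannian Search* (PRS), maintains a penalty $\lambda$ and a gradient scale $L$, both initially $\ell(x_0)$. It decreases
$$F_\lambda(x)=f(x)+\lambda\,d(x_0,x).$$
Let $\xi(x)$ be the gradient of $d(x_0,\cdot)$ at $x\neq x_0$, and let $\xi(x_0)=0$.

**A descent test.** The subroutine Test$(r,u,\beta)$ looks for a decrease of $F_\lambda$ at slope $\beta$ within distance $r$ of the current point $z$. Set
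$$\sigma=2L,\qquad n=\lceil u(172\sigma/\beta)^2\rceil,\qquad b=\sigma\sqrt{n/u},\qquad\eta=\frac{r}{\sigma\sqrt{nu}}.$$
From $y_0=z$, take $n$ steps
$$y_{t+1}=\Pi_{B(z,r)}\exp_{y_t}\big(-\eta\operatorname{clip}_b(\mathcal G(y_t)+\lambda\xi(y_t))\big).$$
Let $y\in B(z,r)$ be the equally weighted average of $y_0,\dots,y_{n-1}$, and let $\gamma:[0,1]\to\mathcal M$ be the geodesic from $z$ to $y$. With $n$ further queries, estimate $F_\lambda(z)-F_\lambda(y)$ by
$$\hat\Delta=\lambda\big(d(x_0,z)-d(x_0,y)\big)-\frac1n\sum_{i=0}^{n-1}\big\langle\operatorname{clip}_b\mathcal G(\gamma(i/n)),\gamma'(i/n)\big\rangle .$$
Answer yes if $\hat\Delta\ge\beta r/2$, and no otherwise. If $\ell>L$ at $y$, or at any point about to be queried, the test *aborts* and answers no.

**Algorithm 3: Attempt$(N,m)$ for PRS.**

1. *Search.* Compute $R=\text{Search}(m)$ with the probes Test$(r,u,\lambda/144)$, keeping $z$ fixed. Set
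$$\theta=\sqrt{m/N},\qquad\rho=2^{-16}\theta R,\qquad K=\lceil2^{28}/\theta\rceil .$$
2. *Descend.* Repeat Test$(\rho,m,\lambda/36)$, setting $z\leftarrow y$ after each yes. Stop at the first no or after $K$ tests.
3. If all $K$ answers were yes, end the attempt here. If in addition a probe of radius at most $R$ aborted in step 1, double $L$ and close the stage.
4. *Certify.* Otherwise run Test$(\rho,\theta N,\lambda/9)$.
   - If this test or the last test of step 2 aborted, double $L$ and close the stage.
   - If neither aborted and the answer is no, halve $\lambda$ and close the stage.

Closing a stage halves $\lambda/L$. Hence $(\lambda/L)^2=N/T$ during stage $N$, and in particular $\lambda\le L$.

**Why no curvature bound is needed.** With high probability, a yes records a real decrease of $F_\lambda$ whatever the curvature is. A no is informative only if $kr\le u$, which the algorithm cannot check. Step 4 therefore takes $r/u\le D/N$. This is small enough for every curvature at which the accuracy of stage $N$ is claimed. Crossing the whole distance $D$ with such short steps would use up the budget, so step 2 does the traveling with longer steps and step 4 examines only a small ball. In later stages the certificate may be wrong, but $F_\lambda(z)$ still does not increase.

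**Theorem 3.5.** *Let $\mathcal M$ be a Hadamard manifold, and let Assumptions 3.1 and 3.2 hold. Let $\kappa_\star\le0$ be any lower bound on the sectional curvature over $B_\star$. Then PRS, which does not receive $\kappa_\star$, makes at most $T$ queries, and with probability at least $1-\delta$ its output satisfies*
$$f(z)-f(x_\star)=O\left(L_\star D\sqrt{\frac{\zeta_{\kappa_\star}(D)+\log_+\log_+(3D/\epsilon)+\log(1/\delta)}{T}}\right).$$

*Proof.* See Appendix C. ∎

A finite $\kappa_\star$ always exists because $B_\star$ is compact. PRS accesses the geometry through $O(T)$ exponential maps, inverse exponential maps and inner products.

The next corollary describes a gain that is not obtained by inserting the exact curvature bound of $\mathcal M$ into a step size.

**Corollary 3.6.** *In Theorem 3.5, suppose that $x_0$ and $x_\star$ lie in a complete, connected, totally geodesic submanifold $\mathcal M'$, and that $\mathcal G(x)\in\mathcal T_x\mathcal M'$ almost surely for $x\in\mathcal M'$. Then $\kappa_\star$ need only bound the curvature of $\mathcal M'$ over $B_\star\cap\mathcal M'$.*

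*Proof.* The submanifold $\mathcal M'$ is Hadamard, and its geodesics and distances are those of $\mathcal M$. Every operation of PRS therefore stays in $\mathcal M'$, and the run coincides with a run on $\mathcal M'$. Apply Theorem 3.5 there. ∎

For example, commuting positive definite matrices lie in a flat through the identity under the affine-invariant metric. Started at the identity and given gradients of the sample losses, PRS computes their intrinsic mean or median with $\zeta=1$, without being told that they commute.

### 3.4. Normalized Riemannian Search

When positive curvature is allowed, $d(x_0,\cdot)$ need not be convex. For this case we assume, as Dodd et al. do, that a global curvature lower bound $\kappa=-k^2$ is known. The resulting algorithm, *Normalized Riemannian Search* (NRS), uses no penalty and no projection.

**An exit test.** In stage $N$, the subroutine Walk$(r,u)$ sets
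$$\nu=2^{-14},\qquad n=\lceil uT/N\rceil,\qquad b=\sqrt{n/u},\qquad\eta=\frac{\nu r}{\sqrt{nu}}.$$
From $y_0=x_0$ it iterates
$$y_{t+1}=\exp_{y_t}\big(-\eta\operatorname{clip}_b(\mathcal G(y_t)/\ell(y_t))\big).$$
It stops at the first time $\tau$ with $\tau=n$ or $d(x_0,y_\tau)>r$. The walk *exits* if $d(x_0,y_\tau)>r$.

**Algorithm 4: Attempt$(N,m)$ for NRS.**

1. Compute $R=\text{Search}(m)$. A probe with $kr>u$ answers no without querying. Any other probe runs Walk$(r,u)$ and answers yes exactly when it exits.
2. If $m\ge kR+\log_2\log_2(R/\epsilon)$, run Walk$(3R,3m)$, set $z$ to the average of $y_0,\dots,y_{\tau-1}$ with weights $1/\ell(y_t)$, and close the stage.

**Theorem 3.7.** *Let $\mathcal M$ have sectional curvature at least $\kappa$, where $\kappa\le0$, and let Assumptions 3.1 and 3.2 hold. Then NRS makes at most $T$ queries, and with probability at least $1-\delta$ its output satisfies*
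$$f(z)-f(x_\star)=O\big(L_\star D\sqrt{H_\kappa/T}\big).$$

*Proof.* See Appendix D. ∎

**Remark 3.8** (Comparison). When $\epsilon\le3d_0$, we have $D=d_0$, and $L_\star$ is the maximum over the same ball as in (1). Whenever $\zeta$ exceeds the two logarithmic terms, both theorems match the tuned deterministic rate up to a constant.

**Remark 3.9** (Optimality). Each term has a known lower bound.

- On hyperbolic space of large enough dimension, a deterministic method needs $\Omega(\zeta_\kappa(d_0)/\varepsilon^2)$ exact queries to reach a gap $\varepsilon Ld_0$, for all sufficiently small $\varepsilon$ (Wu et al., 2026, Theorem 3.1; Criscitiello, 2026, Theorem 1.1). PRS and NRS have no internal randomness, so they belong to this class.
- In Euclidean space, the $(1-\delta)$-quantile of the gap is $\Omega(Ld_0\sqrt{\log(1/\delta)/T})$ in the worst case, for $\delta<1/2$ and $T\ge\log(1/\delta)$ (Carmon & Hinder, 2024, Proposition 1).
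- If $d_0$ is only known to lie in $[\epsilon,Q\epsilon]$ and $T\ge\log\log Q$, every stochastic first-order method loses a factor $\Omega(\sqrt{\log\log Q})$ at constant confidence (Carmon & Hinder, 2024, Theorem 2).

So none of the three terms can be dropped from a dimension-free guarantee for methods of this kind. These results are not used in our proofs.

## 4. Related Work

**Riemannian optimization.** Zhang & Sra (2016) introduced the factor $\zeta_\kappa$ into the analysis of subgradient methods. Criscitiello & Boumal (2023) conjectured that it is necessary, and Wu et al. (2026) and Criscitiello (2026) proved this. Curvature can be avoided under additional structure, such as horospherical convexity (Criscitiello & Kim, 2025) or smoothness with strong convexity (Shu et al., 2025). The work closest to ours is Dodd et al. (2024), from which we take the problem formulation and the local bound $\ell$. We know of no earlier guarantee that attains the factor $\sqrt\zeta$ for nonsmooth stochastic problems without a curvature input.

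**Learning-rate-free Euclidean optimization.** Carmon & Hinder (2022) introduced the distance traveled by SGD as a certificate and bisected over its step size, which gives a double-logarithmic overhead. That certificate underlies DoG (Ivgi et al., 2023), DoWG (Khaled et al., 2023) and our exit test. Carmon & Hinder (2024) connected the price of adaptivity to noisy binary search, and our clipping level is the one in their known-parameter upper bound. Lawrence et al. (2025) use an unsquared norm penalty to localize empirical risk minimizers, which is the role of the penalty in $F_\lambda$.

**Noisy search and local subproblems.** Algorithm 1 adapts the backtracking idea of Feige et al. (1994) and Karp & Kleinberg (2007) to probes whose range of validity depends on their cost. Martínez-Rubio & Pokutta (2023) solve subproblems on small balls to control geometric constants. Accepting a step according to an estimated decrease is standard in stochastic trust-region methods (Blanchet et al., 2019).

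## 5. Discussion

On Hadamard manifolds, the curvature can be left out of the input of a stochastic subgradient method without changing the order of its guarantee. The costs of curvature, of an unknown distance and of high confidence add rather than multiply.

The results have limitations. The absolute constants are very large and we report no experiments, so we make no claim of practical superiority over RDoG or RDoWG. Dodd et al. also give bounds in terms of observed gradient norms and bounds for smooth problems, and we do not give analogs of those. Finally, Theorem 3.5 uses the convexity of distance functions. We leave open whether the curvature input can be removed from Theorem 3.7 at constant cost.

## A. Useful Results

The only concentration inequality we need is the following standard estimate for clipped vectors. We write $\mathbb E_t$ for expectation given everything before $g_t$ is drawn.

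**Lemma A.1.** *Let $g_0,\dots,g_{n-1}$ be tangent vectors at predictable base points, with $\mathbb E_t\|g_t\|^2\le\sigma^2$. Let $v_t$ be predictable vectors at the same points, with $\|v_t\|\le1$. Put $b=\sigma\sqrt{n/u}$ and $\bar g_t=\operatorname{clip}_b(g_t)$. Each of the following holds with probability at least $1-e^{-10u}$:*
$$\max_{t\le n}\sum_{s<t}\langle\bar g_s-\mathbb E_sg_s,v_s\rangle\le12\sigma\sqrt{nu},\tag{2}$$
$$\sum_{s<n}\|\bar g_s\|^2\le12\sigma^2n.\tag{3}$$

*Proof.* We have $\|g_t-\bar g_t\|\le\|g_t\|^2/b$, and $e^x\le1+x+x^2$ on $[-1,1]$. Therefore
$$\mathbb E_t\exp\big(\langle\bar g_t,v_t\rangle/b\big)\le\exp\big(\langle\mathbb E_tg_t,v_t\rangle/b+2\sigma^2/b^2\big).$$
Ville's inequality for nonnegative supermartingales bounds the left side of (2) by $2n\sigma^2/b+10ub=12\sigma\sqrt{nu}$, with the stated probability.

Similarly, $e^x\le1+2x$ on $[0,1]$ gives $\mathbb E_t\exp(\|\bar g_t\|^2/b^2)\le\exp(2\sigma^2/b^2)$. This bounds the left side of (3) by $2n\sigma^2+10ub^2=12\sigma^2n$. ∎

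When a run stops or aborts, we apply the lemma with the remaining $g_t$ and $v_t$ set to zero. This is valid because the decision to stop precedes the query.

## B. Search and Schedule Analysis

### B.1. Proof of Lemma 3.3

Every round has weight in $(1,m+1]$. The total weight of the rounds, and hence also their number, is at most $22m$. This gives the bound $154m$.

**Faults.** A round of weight $u$ contains a fault with conditional probability at most $28e^{-10u}$. The conditional expectation of $\exp(2u\,\mathbf 1\{\text{fault}\})$ is thus at most $1+28e^{-8}\le e^{1/22}$. If $W_f$ is the total weight of the rounds containing a fault, then $\mathbb Ee^{2W_f}\le e^m$. So $W_f<m$ with probability at least $1-e^{-m}$. The rest of the proof is deterministic on this event.

**Part (a).** If $\hat s\ge1$, the rounds with a yes at a level at least $\hat s$ have total weight at least $m$. One of them has no fault, and level $\hat s$ corresponds to radius $R/4$.

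**Part (b).** Put $a=\hat s+2=\log_2(R/\epsilon)$. *Mark* a round if it has a yes at a level $\ge a-1$ or a no at a level $\le a-w$. Unmarked rounds have two properties.

1. If $|a-c|\le2w$, the round zooms in. Indeed, level $c-3w\le a-w$ answers yes and level $c+3w\ge a+w$ answers no.
2. If the round zooms in, then $s^+\le a-2$. Also $s^++w>a-w$, since level $s^++w$ answered no. Hence $w\ge2$, and the new state has $w'=w/2$ and $|a-c'|<w=2w'$.

For a state $(c,w)$, let $v$ be the least element of $\{w,2w,4w,\dots\}$ with $|a-c|\le2v$. Define
$$\Phi=\log_2\frac{v^2}{w}+\begin{cases}-2m/w,&v=w,\\+2m/w,&v>w.\end{cases}$$
We bound the change of $\Phi$ in a round of weight $u=1+m/w$.

- An unmarked round that zooms in starts with $\Phi\ge\log_2w-2m/w$. By property 2 it ends with $\Phi=\log_2w-1-4m/w$. So $\Phi$ falls by at least $u$.
- An unmarked round that zooms out has $v\ge2w$ by property 1, so $v'=v$. The first term falls by $1$, and the second falls from $2m/w$ to at most $m/w$. Again $\Phi$ falls by at least $u$.
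- In any round, $|c'-c|\le3w$ and $w/2\le w'\le2w$. Thus $|a-c'|\le5v$ and $v'\le4v$. So $\Phi$ rises by at most $5+6m/w\le6u$.

Initially $v\le a$, so $\Phi\le2\log_2a+2m\le4m$ by hypothesis. At all times $\Phi\ge-2m$. Let $W$ and $U$ be the total weights of the marked and unmarked rounds. We have shown that $U-6W\le6m$, and $U+W\ge20m$. Hence $W\ge2m$.

By the definition of $\hat s$, the rounds with a yes at a level $\ge a-1$ weigh less than $m$. The rounds with a no at a level $\le a-w$ therefore weigh more than $m$, and one of them has no fault. The corresponding probe has $r\le R2^{-w}\le R/w$ and $u\ge m/w$. Thus $r\le R$ and $r/u\le R/m$. ∎

### B.2. Proof of Lemma 3.4

(a) Put $m_N=\log(8/\delta)+\sqrt N$. The attempts of stage $N$ fail with total probability at most
$$\sum_{i\ge0}2e^{-2^im_N}\le4e^{-m_N}=\tfrac\delta2e^{-\sqrt N}.$$
The values of $\sqrt N$ are at least $1$ and differ by factors of two, so $\sum_Ne^{-\sqrt N}\le\sum_{i\ge0}e^{-2^i}<1$.

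(b) In an early stage, $m$ never exceeds
$$\max\{m_N,2C_0H\}\le(2C_0+3)H+\sqrt N .$$
For large $C_1$ this is at most $N$, so the schedule does not halt in that stage. Since $m$ doubles between attempts, the stage makes at most
$$4C_0T\Big(\sqrt{(2C_0+3)H/N}+N^{-1/4}\Big)$$
queries. Summing these geometric series over $N\ge C_1H$ gives $O\big(C_0T(\sqrt{C_0/C_1}+C_1^{-1/4})\big)$. This is at most $T$ when $C_1$ is large enough. ∎

## C. PRS Theoretical Analysis

### C.1. Overview

In this appendix $k=\sqrt{|\kappa_\star|}$, $H=H_{\kappa_\star}$ and $S=S_{F_\lambda}$. Note that $kD\le H$. We first determine what the answer of a test implies. We then show that the early stages preserve an invariant and are closed within the budget.

### C.2. Supporting Analysis

**Lemma C.1.** *Let $u\ge1$. Outside a fault event of conditional probability at most $4e^{-10u}$, Test$(r,u,\beta)$ has the following properties.*

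*(a) If it answers yes, then $F_\lambda(y)\le F_\lambda(z)-\beta r/4$.*

*(b) If it answers no without aborting, and if $B(z,3r)\subseteq B_\star$ and $kr\le u$, then $S(z,r)<\beta$.*

*Proof.* Let $p$ minimize $F_\lambda$ on $B(z,r)$. Every queried point has $\ell\le L$, and $\lambda\le L$. So every vector that the test clips has conditional second moment at most $\sigma^2$. A fault is the failure of one of four inequalities from Lemma A.1:

- (2) with $v_t=\exp_{y_t}^{-1}(p)/(2r)$, and (3), for the first $n$ queries;
- (2) with $v_i=\gamma'(i/n)/r$, and with $v_i=-\gamma'(i/n)/r$, for the last $n$ queries.

Suppose there is no fault and no abort.

*Accuracy of the estimate.* Let $\varphi=f\circ\gamma$ and $a_i=\langle\mathbb E_i\mathcal G(\gamma(i/n)),\gamma'(i/n)\rangle$ for $i<n$. Define $a_n$ in the same way from a subgradient at $y$ of norm at most $\ell(y)\le L$. Each $a_i$ is a subgradient of the convex function $\varphi$ at $i/n$, so
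$$a_i\le n\big(\varphi((i+1)/n)-\varphi(i/n)\big)\le a_{i+1}.$$
Summing gives
$$0\le f(y)-f(z)-\frac1n\sum_{i<n}a_i\le\frac{a_n-a_0}{n}\le\frac{2Lr}{n}.$$
Together with the last two instances of (2), this yields
$$\big|\hat\Delta-(F_\lambda(z)-F_\lambda(y))\big|\le13\sigma r\sqrt{u/n}\le\beta r/4.\tag{4}$$
This proves (a). No curvature bound has been used.

*Quality of the candidate.* Assume the conditions of (b), and let $\bar g_t$ be the clipped vector used at $y_t$. Each step has length at most $\eta b=r/u\le r$, and $d(y_t,p)\le2r$. Since $B(y_t,2r)\subseteq B_\star$, Lemma 2.1 and nonexpansiveness of the projection give
$$d(y_{t+1},p)^2\le d(y_t,p)^2+2\eta\langle\bar g_t,\exp_{y_t}^{-1}(p)\rangle+\eta^2(1+2kr)\|\bar g_t\|^2 .$$
Before clipping, the vector has conditional mean in $\partial F_\lambda(y_t)$. Summing and applying (2) and (3), we obtain
$$2\eta\sum_{t<n}\big(F_\lambda(y_t)-F_\lambda(p)\big)\le r^2+48r^2+\frac{12(1+2kr)}{u}r^2\le85r^2 .$$
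Hence $F_\lambda(y)-F_\lambda(p)\le43\sigma r\sqrt{u/n}\le\beta r/4$. By (4), the answer no gives $F_\lambda(z)-F_\lambda(y)<3\beta r/4$. Adding these two bounds proves (b). ∎

### C.3. Proof of Theorem 3.5

**Failure probability.** An attempt *fails* if the conclusion of Lemma 3.3 fails in step 1, or if a test in step 2 or 4 has a fault. Every attempt has $\max\{3,\sqrt N\}\le m\le N$. Thus $\theta\le1$, $\theta N\ge m$ and $1/\theta\le m$, so $K+1\le2^{29}m$. The conditional probability of failure is at most
$$e^{-m}+2^{31}me^{-10m}\le2e^{-m}.$$
By Lemma 3.4(a), with probability at least $1-\delta$ no attempt fails. We work on this event.

**Cost.** A test of weight $u$ makes $O(uL^2/\lambda^2)=O(uT/N)$ queries. The weights in one attempt sum to at most
$$154m+Km+\theta N=O(\sqrt{mN}).$$
So an attempt makes at most $C_0T\sqrt{m/N}$ queries, for an absolute constant $C_0\ge2$. Take $C_1$, and with it the notion of an early stage, from Lemma 3.4(b).

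**Monotonicity.** Put $P=F_\lambda(z)-f(x_\star)$. Then
$$P\ge f(z)-f(x_\star),\qquad P\ge\lambda\,d(x_0,z).$$
The point $z$ moves only after a yes, and $\lambda$ only decreases. By Lemma C.1(a), $P$ never increases, in any stage.

**The invariant.** We claim that every attempt in an early stage preserves
$$P\le\tfrac52\lambda D,\qquad L\le2L_\star.\tag{5}$$
Both inequalities hold initially, because $f(x_0)-f(x_\star)\le\ell(x_0)d_0$.

Suppose (5) holds when such an attempt begins. Then $d(x_0,z)\le\frac52D$ throughout the attempt. Consequently a test of radius $r\le D/8$ has $B(z,3r)\subseteq B_\star$, and it can abort only if $L<L_\star$.

A faultless yes at radius $r$ in step 1 gives $\lambda r/576\le P$, so $r\le1440D$. Since $4\epsilon\le12D$, Lemma 3.3(a) gives
$$R\le5760D,\qquad\rho\le\theta D/8.\tag{6}$$
If all $K$ answers in step 2 are yes, then $P$ falls by at least $K\rho\lambda/144$, so $K\rho\le360D$. As $K\rho\ge2^{12}R$, in that case
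$$R\le D/8.\tag{7}$$
By (6) and (7), $L$ is doubled only after a test of radius at most $D/8$ has aborted. This preserves $L\le2L_\star$.

Now suppose that $\lambda$ is halved. The test of step 4 has answered no without aborting. Because the stage is early,
$$k\rho\le\theta kD\le\theta H\le\theta N .$$
Lemma C.1(b) therefore applies, whatever the value of $m$, and gives $S(z,\rho)<\lambda/9$. Put $r=\max\{\rho,d(z,x_\star)\}$, so that $r\le D+P/\lambda$. Since $S(z,\cdot)$ is nonincreasing,
$$P-\lambda D\le F_\lambda(z)-F_\lambda(x_\star)\le rS(z,r)\le\frac{\lambda D+P}{9}.$$
Thus $P\le\frac54\lambda D$ before the halving, and (5) holds after it.

**Early stages close.** Consider an attempt with $m\ge2H$ in an early stage. There are two cases.

*Case 1: all $K$ answers in step 2 are yes.* Let $z_0$ be the point at which the attempt began. Step 2 moves a distance at most $K\rho$ and lowers $F_\lambda$ by at least $K\rho\lambda/144$. Hence
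$$S(z_0,r)\ge\lambda/144\quad\text{for all }r\le K\rho.\tag{8}$$
By (7), we have $m\ge\log_2\log_2(R/\epsilon)$ and $m\ge kR$. Lemma 3.3(b) supplies a faultless probe that answered no, with $r\le R\le D/8$ and $kr\le ukR/m\le u$. If that probe had not aborted, Lemma C.1(b) would give $S(z_0,r)<\lambda/144$, contradicting (8). So it aborted, and step 3 closes the stage.

*Case 2: step 2 ends with a no.* If that test or the test of step 4 aborts, the stage is closed. Otherwise $k\rho\le H\le m$, and Lemma C.1(b) gives $S(z,\rho)<\lambda/36$. By Lemma C.1(a), a yes in step 4 would imply $S(z,\rho)\ge\lambda/36$. So the answer is no, and the stage is closed.

**Conclusion.** By Lemma 3.4(b), all early stages are closed within $T$ queries. Consider the moment just after the last of them is closed, or the start of the run if there is none. At that moment (5) holds and $(\lambda/L)^2<C_1H/T$. Therefore
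$$P\le\tfrac52\lambda D\le5L_\star D\sqrt{C_1H/T}.$$
Since $P$ never increases and bounds $f(z)-f(x_\star)$, the output satisfies the same bound. ∎

## D. NRS Theoretical Analysis

### D.1. Supporting Analysis

In this appendix $H=H_\kappa$ and $\alpha=\sqrt{N/T}$. Every walk satisfies $\eta n\ge\nu r/\alpha$.

**Lemma D.1.** *Let $u\ge\max\{1,kr\}$. Fix $p$ before Walk$(r,u)$ starts, and put $q=d(x_0,p)$. With conditional probability at least $1-2e^{-10u}$, for all $t\le\tau$,*
$$d(y_t,p)^2+2\eta\sum_{s<t}\frac{f(y_s)-f(p)}{\ell(y_s)}\le q^2+\frac{r(q+r)}{600}.\tag{9}$$

*Proof.* For $s<\tau$ we have $d(y_s,p)\le q+r$. The vector $g_s=\mathcal G(y_s)/\ell(y_s)$ has conditional second moment at most $1$, and
$$\langle\mathbb E_sg_s,\exp_{y_s}^{-1}(p)\rangle\le-\frac{f(y_s)-f(p)}{\ell(y_s)}.$$
Sum Lemma 2.1 along the walk, and apply (2) and (3) with $\sigma=1$ and $v_s=\exp_{y_s}^{-1}(p)/(q+r)$. The left side of (9) is then at most
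$$q^2+24\nu r(q+r)+\frac{12\nu^2r^2(1+k(q+r))}{u}\le q^2+(24\nu+24\nu^2)\,r(q+r).$$
Finally, $24\nu+24\nu^2<1/600$. ∎

A walk has a *fault* if (9) fails for $p=x_\star$. A probe that runs no walk has no fault.

**Lemma D.2.** *A faultless walk has the following properties.*

*(a) If it exits, then $r<3d_0$.*

*(b) If $r\le36D$, all of its iterates lie in $B_\star$.*

*(c) If $r\le12D$ and it does not exit, then $\min_{B(x_0,r)}f-f(x_\star)\le2\alpha L_\star D/\nu$.*

*Proof.* For $p=x_\star$, the sum in (9) is nonnegative.

(a) An exit with $r\ge3d_0$ has $d(y_\tau,x_\star)>2r/3$. Then (9) gives $4r^2/9<r^2/9+r^2/450$, which is false.

(b) By (9), $d(y_t,x_\star)^2\le(1+36\cdot37/600)D^2\le4D^2$. Hence $d(x_0,y_t)\le3D$.

(c) Here $\tau=n$ and $d(x_0,y_n)\le r$, so $d_0^2-d(y_n,x_\star)^2\le2rd_0$. By (9) and part (b),
$$\frac{2\eta n}{L_\star}\min_{s<n}\big(f(y_s)-f(x_\star)\big)\le3rD .$$
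Now use $\eta n\ge\nu r/\alpha$. ∎

### D.2. Proof of Theorem 3.7

In each attempt, let $p$ minimize $f$ on $B(x_0,R)$. The attempt *fails* if the conclusion of Lemma 3.3 fails, or if the walk of step 2 violates (9) for $p$ or for $x_\star$. That walk is run only when $kR\le m$, so Lemma D.1 applies to it. The conditional probability of failure is at most $e^{-m}+4e^{-30m}\le2e^{-m}$. By Lemma 3.4(a), with probability at least $1-\delta$ no attempt fails. We work on this event.

**Closing the stages.** Lemmas 3.3(a) and D.2(a) give $R\le12D$. Thus $kR+\log_2\log_2(R/\epsilon)\le12H$, and every attempt with $m\ge12H$ closes its stage. An attempt makes at most $314mT/N\le314T\sqrt{m/N}$ queries. By Lemma 3.4(b) with $C_0=314$, all early stages are closed within $T$ queries.

**Accuracy on closing.** Consider an attempt that closes a stage, early or not. Lemma 3.3(b) supplies a faultless probe that answered no, with $r\le R$ and $kr\le ukR/m\le u$. That probe ran a walk, and the walk did not exit. By Lemma D.2(c),
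$$f(p)-f(x_\star)\le2\alpha L_\star D/\nu .$$
For Walk$(3R,3m)$ and the point $p$, the right side of (9) is at most $2R^2$.

If this walk exits, then $d(y_\tau,p)>2R$. The sum in (9) is then negative at $t=\tau$, and so $f(z)\le f(p)$.

If it does not exit, then $\tau=n$. Lemma D.2(b) gives $\sum_{t<n}1/\ell(y_t)\ge n/L_\star$, so
$$f(z)-f(p)\le\frac{R^2L_\star}{\eta n}\le\frac{\alpha L_\star R}{3\nu}\le\frac{4\alpha L_\star D}{\nu}.$$

In both cases,
$$f(z)-f(x_\star)\le\frac6\nu L_\star D\sqrt{N/T}.\tag{10}$$

**Conclusion.** If there is an early stage, the last stage closed within the budget has $N<4C_1H$, and (10) proves the theorem. If there is none, then $T<C_1H$. The output is then either $x_0$ or a point satisfying (10), so its gap is $O(L_\star D)=O(L_\star D\sqrt{H/T})$. ∎
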